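# A short proof of the feedback stability theorem for mixed dissipative systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system is mixed dissipative if each square-integrable trajectory obeys one of two sets of quadratic inequalities, with the choice depending on the input. Van den Eijnden and Chaffey showed that a feedback loop of two such $\mathcal L_2$-stable systems has finite gain, under sign conditions, three matrix inequalities, and well-posedness for every feedback gain in $[0,1]$. Their proof uses a homotopy theorem. We give an elementary proof, which switches the input of each subsystem off at a finite time and then makes one quadratic estimate. The sign conditions and matrix inequalities are unchanged, and well-posedness is needed only for the loop itself. A short proof of their storage function test for mixed dissipativity is also included.

## I. Introduction

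The classical proofs of the small-gain and passivity theorems are brief [1], [2]. One writes an inequality for each component on an interval $[0,T]$, combines the two, and obtains a gain bound that does not depend on $T$.

Many components are passive for some inputs and have small gain for others. Stability results for such *mixed* systems have been obtained through blended or frequency-dependent supply rates [3], [4], and by dividing the inputs into classes [5]. Van den Eijnden and Chaffey [6] extend the latter approach to general quadratic supply rates. They give a storage function test for mixed dissipativity [6, Theorem 1] and a feedback stability theorem [6, Theorem 2].

Their inequalities hold over the infinite horizon, so they cannot be applied directly to closed-loop signals that are not yet known to be square-integrable. The proof in [6], which is the only one we know for the general statement, handles this by inserting a gain $\tau\in[0,1]$ in the loop. It constructs multipliers that vary with $\tau$, bounds the resulting matrices uniformly in $\tau$, and invokes a homotopy theorem [7].

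In this paper, we show that the classical style of proof suffices. The hypotheses of the stability theorem force the coefficient of $y^2$ in every supply rate to be non-positive. The mixed property then holds on every finite horizon, and one estimate finishes the proof. The parameter $\tau$, the homotopy theorem and the well-posedness assumption for $\tau<1$ all disappear. Nothing beyond the Cauchy–Schwarz inequality and $2\times2$ matrices is used.

The ingredients have a long history. Truncating the input is the standard way to show that a causal positive operator is passive [2, Ch. VI], and related arguments for quadratic constraints appear in [8], [9]. The final estimate is the usual one from dissipativity and graph separation theory [10], [11]. The closest earlier results are those of Carrasco and Seiler [12], building on [13], and of Baron-Prada et al. [14]. Both remove the homotopy by means of a $J$-spectral factorization, for multipliers that hold for *all* inputs and have strictly signed diagonal blocks. Mixed dissipativity supplies no such fixed multiplier in general, and its passivity constraint has a zero diagonal entry. Our observation is that plain truncation preserves the whole *disjunction* of constraints, and that the stability proof allows the valid alternative to change with the horizon.

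Section II gives the setting and the truncation lemma. Section III proves both theorems and illustrates the role of the sign conditions. Section IV concludes.

**Notation.** We write $\mathbb S^2$ for the real symmetric $2\times2$ matrices, $X_{ij}$ for the entries of $X$, and $\|X\|_2$ for its spectral norm. The symbols $\prec$ and $\preceq$ refer to the definite and semidefinite orders. For signals on $[0,\infty)$, put
$$\langle u,y\rangle_T=\int_0^T u(t)^\top y(t)\,dt,\qquad \|u\|_T^2=\langle u,u\rangle_T,$$
with the subscript omitted when $T=\infty$. The space $\mathcal L_2$ consists of the signals with $\|u\|<\infty$, and $\mathcal L_{2e}$ of those with $\|u\|_T<\infty$ for all finite $T$.

## II. Problem statement

### A. System setting

As in [6], each system has the form
$$\dot x=f(x,u),\qquad y=g(x,u),\qquad x(0)=0, \tag{1}$$
with $x(t)\in\mathbb R^n$, scalar $u(t)$ and $y(t)$, $f(0,0)=0$ and $g(0,0)=0$. Solutions are locally absolutely continuous, and we call $\xi=[u,y]^\top$ a trajectory. The two standing assumptions of [6] apply throughout.

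- *Global existence:* solutions continue to all of $[0,\infty)$.
- *$\mathcal L_2$-stability:* if $u\in\mathcal L_2$, then $x,y\in\mathcal L_2$.

### B. Problem formulation

Given $\Theta,\Pi\in\mathbb S^2$ and $\varepsilon\in\mathbb R$, set
$$\Psi_\varepsilon=\begin{bmatrix}2\varepsilon&1\\1&0\end{bmatrix}.$$
For a trajectory $\xi$ and a horizon $T\le\infty$, consider the two alternatives

**(a)** $\ \langle\xi,\Theta\xi\rangle_T\ge0$;

**(b)** $\ \langle\xi,\Psi_\varepsilon\xi\rangle_T\ge0\ $ and $\ \langle\xi,\Pi\xi\rangle_T\ge0$.

**Definition 1** ([6])**.** System (1) is *mixed dissipative* with data $(\Theta,\Pi,\varepsilon)$ if every trajectory with $u\in\mathcal L_2$ satisfies at least one of (a) and (b) at $T=\infty$. It is *finite-gain mixed dissipative* if, in addition,
$$\Theta_{11}\ge0,\qquad \Pi_{11}\ge0,\qquad \Theta_{22}<0,\qquad \Pi_{22}<0.$$

Our goal is to bound the gain of a feedback loop of two such systems.

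### C. From the infinite horizon to finite horizons

**Lemma 1.** *Let (1) be mixed dissipative with $\Theta_{22}\le0$ and $\Pi_{22}\le0$. Then, for every trajectory with $u\in\mathcal L_{2e}$ and every $T<\infty$, at least one of (a) and (b) holds at horizon $T$.*

*Proof.* Follow the trajectory $\xi$ up to time $T$, and continue it with zero input. The resulting trajectory $\tilde\xi=[\tilde u,\tilde y]^\top$ has $\tilde u\in\mathcal L_2$. Hence it lies in $\mathcal L_2$ and satisfies (a) or (b) at the infinite horizon. Each $X\in\{\Theta,\Pi,\Psi_\varepsilon\}$ has $X_{22}\le0$, so
$$\langle\tilde\xi,X\tilde\xi\rangle=\langle\xi,X\xi\rangle_T+X_{22}\int_T^\infty\tilde y(t)^2\,dt\le\langle\xi,X\xi\rangle_T .$$
The alternative satisfied by $\tilde\xi$ therefore holds for $\xi$ at horizon $T$. ∎

Different horizons may give different alternatives along the same trajectory. This will do no harm.

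## III. Main results

Theorems 1 and 2 correspond to the theorems with the same numbers in [6]. Their proofs are independent, and the substantial simplification concerns Theorem 2.

### A. Characterization through storage functions

**Theorem 1.** *Let $S_1,S_2,S_3,U,V$ be locally Lipschitz, with $S_i(0)=0$. Suppose that, almost everywhere along the solutions of (1),*
$$\begin{aligned}
\tfrac{d}{dt}S_1(x)&\le U(x,\dot x)+\xi^\top\Theta\xi,\\
\tfrac{d}{dt}S_2(x)&\le V(x,\dot x)+\xi^\top\Pi\xi,\\
\tfrac{d}{dt}S_3(x)&\le V(x,\dot x)+\xi^\top\Psi_\varepsilon\xi .
\end{aligned}\tag{2}$$
*Then a trajectory with $u\in\mathcal L_2$ satisfies (a) at $T=\infty$ if $\int_0^\infty U\,dt\le0$, and satisfies (b) at $T=\infty$ if $\int_0^\infty V\,dt\le0$. In particular, (1) is mixed dissipative if one of these integrals is non-positive on each such trajectory.*

*Proof.* Since $x\in\mathcal L_2$, there are times $T_j\to\infty$ with $x(T_j)\to0$. The function $S_1(x(\cdot))$ is locally absolutely continuous, so the first line of (2) gives
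$$S_1(x(T_j))\le\int_0^{T_j}U\,dt+\langle\xi,\Theta\xi\rangle_{T_j}.$$
The left side tends to zero and $\xi\in\mathcal L_2$. Thus $\int_0^\infty U\,dt\le0$ implies $\langle\xi,\Theta\xi\rangle\ge0$. The other two lines of (2) give (b) in the same way. ∎

This is the argument of [6], with a choice of times $T_j$ in place of Barbalat's lemma. In [6], the integral condition is written for $(\dot x,x,u)\in\mathcal L_2$ and is applied to all trajectories with $u\in\mathcal L_2$. The statement above makes that reading explicit and does not require $\dot x\in\mathcal L_2$.

### B. An interconnection result

Let two systems of the form (1), with trajectories $\xi_i=[u_i,y_i]^\top$, be connected by
$$u_1=w_1-y_2,\qquad u_2=w_2+y_1. \tag{3}$$
Write $w=[w_1,w_2]^\top$ and $y=[y_1,y_2]^\top$, and put
$$M=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
The loop is *well-posed* if each $w\in\mathcal L_{2e}$ gives a solution $y\in\mathcal L_{2e}$ that depends causally on $w$.

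**Theorem 2.** *Let subsystem $i$ be mixed dissipative with data $(\Theta_i,\Pi_i,\varepsilon_i)$, where $\varepsilon_1\le0$ and $\varepsilon_2<0$, and let subsystem 1 be finite-gain mixed dissipative. Suppose that, for some $p_1,p_2,p_3\ge0$,*
$$M^\top\Theta_1M+p_1\Pi_2\prec0, \tag{4a}$$
$$M^\top\Pi_1M+p_2\Theta_2\prec0, \tag{4b}$$
$$M^\top\Theta_1M+p_3\Theta_2\prec0. \tag{4c}$$
*Then there is $\gamma>0$ such that every solution of (3) with $w,y\in\mathcal L_{2e}$ satisfies*
$$\|y\|_T\le\gamma\|w\|_T\qquad\text{for all }T<\infty.$$
*In particular, if the loop is well-posed, it maps $w\in\mathcal L_2$ to $y\in\mathcal L_2$, with $\|y\|\le\gamma\|w\|$.*

*Proof.* **Signs.** We have $(M^\top\Theta_1M)_{22}=(\Theta_1)_{11}\ge0$. The $(2,2)$ entries of (4a) and (4c) therefore give $(\Pi_2)_{22}<0$ and $(\Theta_2)_{22}<0$. So Lemma 1 applies to both subsystems.

**A fourth matrix inequality.** Since $M^\top\Psi_{\varepsilon_1}M+\Psi_{\varepsilon_2}=\operatorname{diag}(2\varepsilon_2,2\varepsilon_1)$ and $\varepsilon_1\le0$, a sufficiently large $k>0$ gives
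$$M^\top(k\Psi_{\varepsilon_1})M+(k\Psi_{\varepsilon_2}+\Pi_2)\preceq\Pi_2+\operatorname{diag}(2k\varepsilon_2,0)\prec0. \tag{4d}$$
Indeed, the matrix in the middle has the fixed negative $(2,2)$ entry $(\Pi_2)_{22}$, and its determinant tends to $+\infty$ with $k$ because $\varepsilon_2<0$.

To each combination of alternatives, assign a pair $(A,B)$ as follows.

| Subsystem 1 | Subsystem 2 | $A$ | $B$ | $M^\top AM+B\prec0$ by |
|---|---|---|---|---|
| (a) | (b) | $\Theta_1$ | $p_1\Pi_2$ | (4a) |
| (b) | (a) | $\Pi_1$ | $p_2\Theta_2$ | (4b) |
| (a) | (a) | $\Theta_1$ | $p_3\Theta_2$ | (4c) |
| (b) | (b) | $k\Psi_{\varepsilon_1}$ | $k\Psi_{\varepsilon_2}+\Pi_2$ | (4d) |

Choose $\eta,c>0$ such that $M^\top AM+B\preceq-\eta I$ and $\|A\|_2\le c$ in all four rows.

**The estimate.** Fix a solution and a horizon $T<\infty$. By Lemma 1, some row of the table applies at this horizon. For that row, $\langle\xi_1,A\xi_1\rangle_T\ge0$ and $\langle\xi_2,B\xi_2\rangle_T\ge0$. Equations (3) say that $\xi_1=M\xi_2+v$, where $v=[w_1,-w_2]^\top$. As $M$ is orthogonal and $\|v\|_T=\|w\|_T$, we obtain
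$$\begin{aligned}
0&\le\langle\xi_1,A\xi_1\rangle_T+\langle\xi_2,B\xi_2\rangle_T\\
&=\langle\xi_2,(M^\top AM+B)\xi_2\rangle_T+2\langle M\xi_2,Av\rangle_T+\langle v,Av\rangle_T\\
&\le-\eta\|\xi_2\|_T^2+2c\|\xi_2\|_T\|w\|_T+c\|w\|_T^2 .
\end{aligned}$$
Hence either $\|\xi_2\|_T\le\|w\|_T$ or $\eta\|\xi_2\|_T\le3c\|w\|_T$. Since $y=\xi_2-[w_2,0]^\top$, it follows that
$$\|y\|_T\le\gamma\|w\|_T,\qquad \gamma=1+\max\{1,\,3c/\eta\}.$$
This constant depends on neither the solution nor $T$. For $w\in\mathcal L_2$, let $T\to\infty$. ∎

Theorem 2 contains [6, Theorem 2], which assumes in addition that the loop is well-posed with $y_2$ replaced by $\tau y_2$, for every $\tau\in[0,1]$. The statement in [6] calls the input of the loop $u$, while its proof calls it $w$, as we do. A gain bound from the internal inputs $[u_1,u_2]^\top$ to $y$ also holds. Each subsystem has finite gain, because $\Theta_i$ and $\Pi_i$ have negative $(2,2)$ entries.

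Of the finite-gain conditions on subsystem 1, the proof uses only
$$(\Theta_1)_{11}\ge0,\qquad(\Theta_1)_{22}\le0,\qquad(\Pi_1)_{22}\le0. \tag{5}$$
The following example shows that the sign conditions cannot simply be omitted.

**Example 1** (All-pass system)**.** Let subsystem 1 be $\dot x=-x+u_1$, $y_1=2x-u_1$, and let subsystem 2 be $y_2=2u_2$. Then
$$\|y_1\|_T^2-\|u_1\|_T^2=-2x(T)^2,$$
and the right side tends to zero when $u_1\in\mathcal L_2$. Both subsystems therefore always satisfy (a) at $T=\infty$, with
$$\Theta_1=\operatorname{diag}(-1,1),\qquad\Theta_2=\operatorname{diag}(-4,1).$$
Take $\Pi_i=\Theta_i$, $\varepsilon_i=-1$ and $p_1=p_2=p_3=\tfrac12$. The left sides of (4a)–(4c) all equal $\operatorname{diag}(-1,-\tfrac12)\prec0$. The loop is well-posed, but it obeys $\dot x=3x-w_1+2w_2$ and is unstable. Here (5) fails, and subsystem 1 violates both alternatives at every finite horizon with $x(T)\ne0$.

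## IV. Conclusions

Under the hypotheses of the stability theorem of [6], mixed dissipativity passes from the infinite horizon to every finite horizon. Four negative definite $2\times2$ matrices and one estimate then give an explicit gain bound for every solution of the loop in $\mathcal L_{2e}$. Well-posedness serves only to provide such a solution.

The argument relies on causality, through the continuation in Lemma 1. It therefore does not replace the incremental theorem of [5], which allows noncausal operators and also addresses existence of solutions.
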